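# Tight worst-case iteration bounds for two long-step interior-point methods on the single-facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chares and Glineur solve the location problem with $m$ facilities in $\mathbb{R}^n$ and mixed $p$-norms by a long-step path-following method. Their iteration bound is proportional to $mn$, and their experiments suggest that it is pessimistic.

We prove that the bound is attained. For each $p\in(1,\infty)$ and all $m\ge3$, $n\ge2$ with $mn$ large, we give an instance mixing the $1$-norm and the $p$-norm on which the method, from its prescribed starting point, needs $\Omega(mn\log(1/\epsilon))$ Newton steps for every $\epsilon\le(4mn)^{-5}$. This holds for every choice of step lengths that does not increase the centering objective. In the plane, a single $p$-norm suffices. The factor $\sqrt\nu$ between the classical long-step and short-step bounds is therefore not an artifact of the analysis.

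We also treat the feasible primal-dual long-step method with Nesterov–Todd directions, a wide neighborhood and centering parameters bounded away from $1$. Started on the central path, it can need $\Omega(m)$ steps to reduce the gap by a constant factor on a Euclidean location problem, and $\Omega(N/\log N)$ steps on a polyhedral analogue with $N$ inequalities.

**Keywords:** single-facility location problems, sum of norm minimization, interior-point methods, long-step methods, lower complexity bounds.

## 1 Introduction

A convex optimization problem can be written as

$$\min\ \ell(z),\qquad z\in Q,$$

with $\ell$ linear and $Q$ closed and convex. A $\nu$-self-concordant barrier for $Q$ [15] is a convex $C^3$ function $F$ on $\operatorname{int}Q$ that tends to infinity at the boundary and satisfies

$$|D^3F(z)[h,h,h]|\le2\|h\|_z^3,\qquad |DF(z)[h]|\le\sqrt\nu\,\|h\|_z,\qquad\text{where }\|h\|_z^2=D^2F(z)[h,h].$$

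A path-following method applies Newton's method to $f_\mu=\ell/\mu+F$, multiplies $\mu$ by a factor $\theta<1$, and repeats.

Short-step methods take $1-\theta$ of order $\nu^{-1/2}$ and reach accuracy $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ Newton steps. Long-step methods keep $\theta$ fixed, and the known bound is only $O(\nu\log(1/\epsilon))$ [9, 20]. Primal-dual methods show the same discrepancy [24]. Since long steps work much better in practice, it is natural to suspect the analysis.

Chares and Glineur [7] meet this question in the single-facility location problem, where their barrier has $\nu=4mn$. They choose a long-step method for its practical speed and prove a bound proportional to $mn$. They then observe that the iteration count only triples while $mn$ grows from $20$ to $10000$.

We show that their worst-case bound cannot be improved by a better analysis or by a better line search.

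- For their method, with $0<\theta_0\le\theta\le1-\nu^{-1/2}$, $\nu$ large and $\epsilon\le\nu^{-5}$, we prove a lower bound of order $(1-\theta)\,\nu\log(1/\epsilon)$ for all descent step lengths (Theorem 4.5). It matches the classical estimate over the whole range from short to long steps.
- For the primal-dual long-step method, with centering parameters bounded away from $1$, a constant-factor reduction of the gap can take $\Omega(m)$ steps on a Euclidean location problem. The full bound $\Omega(m\log(1/\epsilon))$ follows for two-sided neighborhoods, or for centering parameters at least $1/3$ (Theorem 5.2).
- The primal-dual argument also applies to a linear program with $N$ inequalities, where a constant-factor reduction takes $\Omega(N/\log N)$ steps (Theorem 5.3).

## 2 The location problem and its hard instances

### 2.1 Related previous work on iteration bounds

The upper bounds for the long-step barrier method can be found in [9, 20]. Those for the primal-dual method are in [11, 24] for linear programming and in [21, 23] for second-order and symmetric cones. Better bounds have been obtained by changing the search direction [1, 17]. Our results show that some change beyond the step length is necessary.

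On the negative side, Todd and Ye [22] proved that long-step primal-dual methods can need $\Omega(N^{1/3})$ iterations to reduce the gap of a linear program by a constant factor. Lower bounds of order $\sqrt N$, up to logarithms, are known for potential reduction [4] and for path following on Klee–Minty cubes with redundant constraints [10]. The exponential lower bound of [2] uses data of exponential bit length and applies to short steps too. None of these results separates long steps from short steps.

The closest result we know is Powell's [19]: Karmarkar's algorithm can need a number of iterations proportional to the number of constraints on a discretized disk. It concerns a different algorithm with a specified line search.

Bounds on the barrier parameter of $p$-norm and power cones [5, 18, 27] concern $\nu$ itself, and not the number of steps a method takes. Specialized algorithms can also avoid the dependence on $\nu$, as [8] does for the Euclidean location problem.

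We borrow several ideas. Repeating a constraint to displace the central path comes from [10]. The behavior of the central path at scale $\sqrt\mu$ without strict complementarity is classical, see [25]. The loss of slack along a tangent to a curved constraint is the phenomenon behind the Maratos effect [12]. Section 5.3 uses the folding constructions of [3, 26].

### 2.2 The conic formulation

The problem is

$$\min_{x\in\mathbb{R}^n}\ g(x)=\sum_{i=1}^mc_i\|x-B_i\|_{p_i}.$$

In [7] it is lifted with variables $y_{ij}$, one for each three-dimensional power cone. With $t_i=\sum_jy_{ij}$ and $\alpha_i=1/p_i$, the objective is $\ell=\sum_ic_it_i$. The barrier, built from that of [14], is

$$F(x,y)=-\sum_{i,j}\Big[\log\big(y_{ij}^{2\alpha_i}t_i^{2-2\alpha_i}-(x_j-B_{ij})^2\big)+\log y_{ij}+\log t_i\Big].\tag{1}$$

Its parameter is $\nu=4mn$.

### 2.3 Two families of instances

Fix $p\in(1,\infty)$ and $m\ge3$, and put

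$$\alpha=1/p,\qquad o=(\tfrac12,\dots,\tfrac12),\qquad b=(\tfrac12,\tfrac14),\qquad\lambda_j=(b_j/\|b\|_p)^{p-1}\quad(j=1,2).$$

In both families, $B_3=\dots=B_m=o$.

- **Mixed instance** ($n\ge2$). Take $B_1=o+(b_1,b_2,0,\dots,0)$ and $B_2=o+(b_1,-b_2,0,\dots,0)$. Let $p_1=p_2=p$ and $p_i=1$ for $i\ge3$. Set $v=(1,0)$.
- **Planar instance** ($n=2$). Take $B_1=o+(b_1,b_2)$ and $B_2=o+(b_2,b_1)$. Let all $p_i=p$. Set $v=(1,1)$.

The weights are

$$c_1=c_2=\tfrac12,\qquad c_i=\frac{\chi}{m-2}\quad(i\ge3),\qquad\chi=\frac{\lambda_1v_1+\lambda_2v_2}{\|v\|_{p_3}}.$$

By Hölder's inequality, $0<\chi\le1$. With these weights, the facilities at $o$ exactly balance the pull of the other two in the direction $v$.

## 3 The path-following algorithm on these instances

### 3.1 The scheme

Let $n_\mu(z)=-\nabla^2F(z)^{-1}\nabla f_\mu(z)$ be the Newton direction and $\delta_\mu(z)=\|n_\mu(z)\|_z$ the Newton decrement. We call $z$ *$\mu$-centered* if $\delta_\mu(z)\le1/4$.

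The method of [7] starts from $x=o$, $y_{ij}=1$ and uses $\mu_k=\theta^k$. While $\nu\mu_k>\epsilon(1-\epsilon_c)$, it takes steps

$$z^+=z+\tau\,n_{\mu_k}(z)$$

until $\delta_{\mu_k}(z)\le\epsilon_c$, and then increases $k$. The tolerance satisfies $0<\epsilon_c<1/4$.

We allow any *descent step length*, meaning any $\tau>0$ such that $z^+$ is strictly feasible and $f_{\mu_k}(z^+)\le f_{\mu_k}(z)$. This includes damped steps, backtracking and exact line search. It also includes lengths chosen with knowledge of the whole future run.

We use the following standard facts [13, Chapter 4]. The minimizer $z(\mu)$ of $f_\mu$ has objective error at most $\nu\mu$. If $z$ is $\mu$-centered, then

$$\|z-z(\mu)\|_{z(\mu)}\le\tfrac12,\qquad f_\mu(z)\le f_\mu(z(\mu))+1,\qquad\ell(z)-\min\ell\le2\nu\mu.\tag{2}$$

### 3.2 Reduction to at most six variables

Suppose $f_\mu$ is invariant under a finite group of affine maps. At a fixed point of the group, the Newton direction is invariant. It therefore coincides with the Newton direction of the restriction of $f_\mu$ to the fixed subspace, and the two decrements agree.

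For the mixed instance we apply this twice. First use the reflections $x_j\mapsto1-x_j$ for $j\ge2$, exchanging $y_1$ and $y_2$ when $j=2$. On their fixed subspace, use the permutations of identical facilities and of the variables $y_{ij}$ that play identical roles. Every iterate then has the form

$$x=o+(\xi,0,\dots,0),\qquad y_1=y_2=\Big(a_1,a_2,\tfrac A{n-2},\dots,\tfrac A{n-2}\Big),\qquad y_i=\Big(u-Y,\tfrac Y{n-1},\dots,\tfrac Y{n-1}\Big)\quad(i\ge3).$$

For the planar instance, exchange the two coordinates together with the first two facilities, and permute the other facilities. Every iterate has the form

$$x=o+(\xi,\xi),\qquad y_1=(a_1,a_2),\qquad y_2=(a_2,a_1),\qquad y_i=(u/2,u/2)\quad(i\ge3).$$

The variable $A$ is omitted when $n=2$. From now on, $z$ denotes the vector of reduced variables.

With $t=a_1+a_2+A$, the objective is $\ell=t+\chi u$. Factoring the differences of squares in (1) gives, up to a constant,

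$$F=-\sum_kw_k\log q_k,\qquad\sum_kw_k=\nu,$$

with the following concave functions $q_k$.

| Instance | Function $q_k$ | Weight $w_k$ | Class |
|---|---|---|---|
| both | $q_j=a_j^\alpha t^{1-\alpha}-b_j+\xi v_j$, $j=1,2$ | $2$ | $\mathcal S$ |
| both | $a_j^\alpha t^{1-\alpha}+b_j-\xi v_j$ and $a_j$, $j=1,2$ | $2$ each | $\mathcal I$ |
| both | $t$ | $4+2(n-2)(3-2\alpha)$ | $\mathcal I$ |
| mixed | $A$ | $2(n-2)(1+2\alpha)$ | $\mathcal S$ |
| mixed | $u-Y-\xi$ | $m-2$ | $\mathcal S$ |
| mixed | $Y$ | $3(n-1)(m-2)$ | $\mathcal S$ |
| mixed | $u-Y+\xi$ and $u-Y$ | $m-2$ each | $\mathcal D$ |
| mixed | $u$ | $n(m-2)$ | $\mathcal D$ |
| planar | $u-2^\alpha\xi$ | $2(m-2)$ | $\mathcal S$ |
| planar | $u+2^\alpha\xi$ | $2(m-2)$ | $\mathcal D$ |
| planar | $u$ | $4(m-2)$ | $\mathcal D$ |

Apart from the omission of $A$, only the weights depend on $m$ and $n$. Let $w_u$ be the weight of $u$ and let $W=\sum_{k\in\mathcal D}w_k$. Then

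$$w_1=w_2=2,\qquad\nu/12\le w_u\le W\le\nu.\tag{3}$$

Let $z^*$ be the point with $a_j=\lambda_jb_j$ and all other variables zero. There $t=\|b\|_p$, the functions in $\mathcal S\cup\mathcal D$ vanish, and those in $\mathcal I$ are positive. All the functions are smooth near $z^*$. We need three further properties.

**(P1)** *At $z^*$, $d\ell=\sum_{k\in\mathcal S}\lambda_k\,dq_k$ with all $\lambda_k>0$.*

Differentiation gives

$$\lambda_1dq_1+\lambda_2dq_2=dt-\alpha\,dA+(\lambda_1v_1+\lambda_2v_2)\,d\xi.\tag{4}$$

To obtain $d\ell$, add $\alpha\,dA+\chi\,d(u-Y-\xi)+\chi\,dY$ in the mixed case, and $\chi\,d(u-2^\alpha\xi)$ in the planar case.

**(P2)** *The forms $dq_k$, $k\in\mathcal S$, are independent at $z^*$. Their common kernel is spanned by a vector $e$ along which every function in $\mathcal D$ increases.*

If these forms and $d\xi$ all vanish on a vector, then $dt=0$ by (4). It follows that $da_1=da_2=0$, and the vector is zero. The number of forms is one less than the number of variables, so they are independent and their kernel is a line on which $d\xi\ne0$. Orient it so that $d\xi>0$. The assertion about $\mathcal D$ can then be read from the table.

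**(P3)** *$D^2q_j(z^*)[e,e]<0$ for $j=1,2$.*

Put $\zeta_j=da_j/a_j-dt/t$, evaluated on $e$. The equation $dq_j=0$ reads $\alpha\zeta_j+dt/t=-v_j/b_j$, so $\zeta_1\ne\zeta_2$. Since also $a_1\zeta_1+a_2\zeta_2=0$, both are nonzero. Finally, $D^2q_j(z^*)[e,e]=-\alpha(1-\alpha)b_j\zeta_j^2$.

By (P1) and concavity, $z^*$ is optimal. We translate so that $z^*=0$ and $\ell(0)=0$. We scale $e$ so that $Du[e]=1$, and scale the other functions in $\mathcal D$ so that $Dq_k[e]=1$. This changes $F$ only by a constant.

## 4 Proof of the lower bound for the algorithm

The mechanism can be seen in the model $t/\mu-W\log u-\log q$, where $q=t-u^2$. A Newton step of length $\tau$ that changes $u$ by $\eta$ gives

$$q^+=q+\tau(q-q^2/\mu)-\eta^2.$$

After a large update of $\mu$, the variable $u$ must travel a distance of order $\sqrt{W\mu}$. Doing so in $T$ steps consumes slack of order at least $W\mu/T$, while the middle term supplies only $O(\mu)$ along the way. This forces $T$ to be of order $W$. We now prove this for the actual problem.

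In this section $\theta\ge\theta_0>0$. The constants $C$, and those in $O(\cdot)$, depend only on $p$ and $\theta_0$. We take $\nu$ sufficiently large in terms of these two numbers, and consider only values of $\mu$ with

$$\rho:=\sqrt{\nu\mu}\le\nu^{-2}.$$

Let $L_\mu$ be the convex set of strictly feasible points with $\ell(z)\le(1+2/\theta_0)\rho^2$. We write $|\cdot|$ for the Euclidean norm.

### 4.1 Estimating the geometry near the optimum

Put $\psi=\ell-\sum_{k\in\mathcal S}\lambda_kq_k$. This function is convex, with $\psi(0)=0$ and $\nabla\psi(0)=0$. By (P3),

$$\kappa:=D^2\psi(0)[e,e]>0.$$

For $z$ near $0$, let $h_u$ and $h_k$, $k\in\mathcal S$, be the basis dual to the forms $Du$ and $Dq_k(z)$, $k\in\mathcal S$.

**Lemma 4.1.** *For $z\in L_\mu$ we have $u=O(\rho)$ and $z=ue+O(\rho^2)$. Moreover,*

$$h_u=e+O(\rho),\qquad h_k=O(1),\qquad\ell(h_u)=\kappa u+O(\rho^2),\qquad\ell(h_k)=\lambda_k+O(\rho).$$

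*Proof.* Let $\Sigma=\sum_{k\in\mathcal S}q_k(z)$. Since $\psi\ge0$, every feasible point satisfies $0\le\Sigma\le C\ell(z)$ and $\psi(z)\le\ell(z)$. Near $0$, Taylor's formula and (P2) give

$$z=ue+O(\Sigma+|z|^2),\qquad\psi(z)=\tfrac\kappa2u^2+O(|z|\Sigma+|z|^3).$$

Hence $|z|^2\le C(\ell(z)+|z|^3)$, and so $|z|^2\le C\ell(z)$ for feasible points in a fixed small ball. By convexity, $L_\mu$ lies in this ball when $\rho$ is small. This gives the estimates for $u$ and $z$, and smoothness gives those for the basis.

Finally, $\ell(h_u)=D\psi(z)[h_u]$ and $\ell(h_k)=\lambda_k+D\psi(z)[h_k]$. Expanding $D\psi$ at $0$ completes the proof. $\square$

### 4.2 Estimating the Newton step

Write $q(z)=\min\{q_1(z),q_2(z)\}$ for the smaller of the two curved slacks.

**Lemma 4.2.** *Let $z\in L_\mu$ satisfy $\kappa u^2\ge\rho^2/24$. Let $\Delta=\tau n_\mu(z)$ with $\tau>0$, and put $H=1/\mu+1/q$. Then*

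$$\tau\Big(\frac{\kappa u}\mu-\frac Wu+O(\nu)\Big)=O(H|\Delta|),\tag{5}$$

$$\frac2{q_j}\Big(\tau-\frac{Dq_j[\Delta]}{q_j}\Big)=\tau\,\frac{\lambda_j+O(\rho)}\mu+O(H|\Delta|)\qquad(j=1,2).\tag{6}$$

*Proof.* The Newton equation, tested against a vector $h$, is

$$\tau\Big(\frac{\ell(h)}\mu-\sum_kw_k\frac{Dq_k[h]}{q_k}\Big)+\sum_kw_k\frac{Dq_k[h]\,Dq_k[\Delta]}{q_k^2}-\sum_kw_k\frac{D^2q_k[h,\Delta]}{q_k}=0.\tag{7}$$

Let $h=O(1)$. The class $\mathcal I$ contributes $O(\nu)$ to the first sum and $O(\nu|\Delta|)$ to the other two. The only other terms of the third sum come from $q_1$ and $q_2$, and they are $O(|\Delta|/q)$ by (3).

For $k\in\mathcal D$, Lemma 4.1 gives $q_k=u(1+O(\rho))$, which is of order $\rho$. This class therefore contributes $O(\nu|\Delta|/\rho^2)=O(|\Delta|/\mu)$ to the second sum.

Take $h=h_u$. The class $\mathcal S$ disappears from the first two sums, and $\mathcal D$ contributes $W/u+O(\nu)$ to the first. Also $\ell(h_u)/\mu=\kappa u/\mu+O(\nu)$. This proves (5).

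Take $h=h_j$. In the first two sums only the index $j$ remains from $\mathcal S$, and $\mathcal D$ contributes $O(\nu/\rho)=O(\rho/\mu)$ to the first. This proves (6). $\square$

**Lemma 4.3.** *Every $\mu$-centered point satisfies*

$$\kappa u^2=W\mu\,\big(1+O(\nu^{-1/2})\big),\qquad q=O(\mu).$$

*Proof.* Consider first $z(\mu)$, which lies in $L_\mu$. Use (7) with $\tau=1$, $\Delta=0$ and $h=h_u$. All terms from $\mathcal D$ in the first sum are positive, so $\kappa u/\mu+O(\nu)\ge w_u/u$. By (3),

$$\kappa u^2\ge\rho^2/12-O(\rho^3)\ge\rho^2/24.$$

Lemma 4.2 now applies and gives $\kappa u^2=W\mu(1+O(\rho))$ and $q_j=O(\mu)$.

Concavity of the $q_k$ implies $\|h\|_z^2\ge\sum_kw_k(Dq_k[h]/q_k)^2$. By (2), passing from $z(\mu)$ to a centered point changes $u$ by a relative amount at most $1/(2\sqrt{w_u})$. By (2) and concavity, it multiplies $q_j$ by at most $3/2$. $\square$

### 4.3 Estimating the number of centering steps

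Put $\gamma=1-\theta$ and $\Lambda=\gamma^2\nu$.

**Proposition 4.4.** *There is a constant $\Lambda_0\ge1$ with the following property. Let $\Lambda\ge\Lambda_0$, $\nu\bar\mu\le\nu^{-4}$ and $\mu=\theta\bar\mu$. Every sequence of descent Newton steps for $f_\mu$ that leads from a $\bar\mu$-centered point to a $\mu$-centered point has at least $\Lambda/C$ steps.*

*Proof.* Let $z^0$ be the initial point. We have $f_\mu=f_{\bar\mu}+\gamma\ell/\mu$, and $z^0$ minimizes $f_{\bar\mu}$ to within $1$. Descent therefore gives

$$\ell(z)\le\ell(z^0)+\mu/\gamma\le(1+2/\theta_0)\rho^2$$

at every iterate. Thus all iterates lie in $L_\mu$.

Call a point *early* if $\kappa u^2\ge W\bar\mu(1-\gamma/2)$. For $\Lambda_0$ large, Lemma 4.3 shows that the initial point has $\kappa u^2\ge W\bar\mu(1-\gamma/4)$ and that the final point is not early. Let $T$ be the number of steps up to the first point that is not early, and let $\eta_1,\dots,\eta_T$ be the changes in $u$. Then

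$$\sum_{i=1}^T|\eta_i|\ge\gamma\rho/C.\tag{8}$$

By Lemma 4.3, $q(z^0)\le C_0\mu$ for a constant $C_0$. Consider a step $\Delta$ from an early point with $q\le2C_0\mu$, and let $\eta$ be its change in $u$. Both endpoints lie in $L_\mu$, so

$$\Delta=\eta e+O(\rho^2),\qquad\eta=O(\rho).\tag{9}$$

At an early point Lemma 4.2 applies, and

$$\frac{\kappa u}\mu-\frac Wu\ge\frac{\gamma W}{2u}\ge\frac{\gamma\nu}{C\rho}.$$

This dominates the error $O(\nu)$ in (5), because $\rho/\gamma\le\nu^{-3/2}$. Since $Hq=O(1)$, equation (5) gives

$$\tau q\le\frac{C\rho|\Delta|}{\gamma\nu}.$$

Let $j\in\{1,2\}$ satisfy $q_j=q$. The first term on the right of (6) is positive, and $\mu\le\rho/(\gamma\nu)$. Hence

$$Dq_j[\Delta]\le\tau q+C\mu|\Delta|\le\frac{C\rho|\Delta|}{\gamma\nu}.\tag{10}$$

The step length no longer appears in this bound.

By (P3) and (9), $D^2q_j[\Delta,\Delta]\le-\eta^2/C+C\rho^3$ along the whole step. Taylor's formula and (10) now give

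$$q(z+\Delta)\le q_j(z+\Delta)\le q(z)+\frac{C\rho|\eta|}{\gamma\nu}-\frac{\eta^2}C+C\rho^3.$$

We have $\rho^3\le\rho^2/(\gamma\nu)^2=\mu/\Lambda$. Applying the inequality of arithmetic and geometric means to the linear term, we obtain a constant $C_1$ such that

$$q(z+\Delta)\le q(z)+\frac{C_1\mu}\Lambda-\frac{\eta^2}{C_1}.\tag{11}$$

If $T>C_0\Lambda/C_1$, we are done. Otherwise, induction with (11) shows that $q\le2C_0\mu$ throughout these $T$ steps, so (11) applies to all of them. Summing and using $q>0$, we get $\sum_i\eta_i^2\le2C_0C_1\mu$. By (8) and the Cauchy–Schwarz inequality,

$$T\ge\frac{(\sum_i|\eta_i|)^2}{\sum_i\eta_i^2}\ge\frac{\gamma^2\rho^2}{C\mu}=\frac\Lambda C.\qquad\square$$

### 4.4 Estimating the total number of iterations

Summing over the outer iterations gives the main result.

**Theorem 4.5.** *Let $p\in(1,\infty)$ and $\theta_0\in(0,1)$. There is a constant $C$, depending only on $p$ and $\theta_0$, with the following property. Let $m\ge3$, $n\ge2$, $\nu=4mn\ge C$ and*

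$$\theta_0\le\theta\le1-\nu^{-1/2},\qquad0<\epsilon\le\nu^{-5}.$$

*On the mixed instance, and on the planar instance when $n=2$, the method of Section 3.1 takes at least*

$$\frac1C\,(1-\theta)\,mn\log\frac1\epsilon$$

*Newton steps, for every choice of descent step lengths.*

*Proof.* Consider the indices $k$ with $\nu\mu_k\ge\epsilon$ and $\nu\mu_{k-1}\le\nu^{-4}$. Their number is at least

$$\frac{\log(1/\epsilon)}{5\log(1/\theta)}-2\ \ge\ \frac{\log(1/\epsilon)}{C\gamma}.$$

If $\Lambda\ge\Lambda_0$, each of these outer iterations takes at least $\gamma^2\nu/C$ steps by Proposition 4.4. This gives the claim.

Suppose that $1\le\Lambda<\Lambda_0$. By Lemma 4.3, a point centered for both $\mu_k$ and $\mu_{k+J}$ forces $\theta^J=1-O(\nu^{-1/2})$, so $J=O(1)$. There is therefore at least one Newton step in every $O(1)$ outer iterations. Since $1/\gamma\ge\gamma\nu/\Lambda_0$, the claim follows again. $\square$

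Our data satisfy $B_{ij}\in[0,1]$ and $\chi/m\le c_i\le1$. For fixed $\theta$ and $\epsilon_c$, Theorem 4.1 of [7] then gives the matching upper bound $O(mn\log(1/\epsilon))$ for damped steps. For variable $\theta$, the lower bound matches the classical estimate of $O(1+(1-\theta)^2\nu)$ steps per update [9].

**Remark 4.6.** Exact symmetry and coinciding facilities are not essential. For fixed $m,n,\theta,\epsilon,\epsilon_c$, the bound persists under all sufficiently small perturbations of the $B_i$ and $c_i$.

Indeed, suppose that instances converging to ours have runs violating the bound. Descent keeps these iterates bounded and the arguments of the logarithms bounded away from zero. The step lengths are bounded because $\delta>\epsilon_c$. A subsequence therefore converges to a sequence of descent Newton steps on our instance that is centered at every update. The proof above uses nothing else about a run, so this is a contradiction.

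## 5 Comparison with primal-dual long-step methods

For Euclidean norms, the usual alternative to [7] is a primal-dual method over second-order cones. We show that it meets the same obstruction. Notation in this section is independent of Sections 3 and 4.

### 5.1 Estimating the movement within one cone

Consider a conic program over a product of half-lines and second-order cones, with strictly feasible primal and dual cone variables $s$ and $z$. We use the Jordan algebra notation of [21]. A half-line has rank one. A second-order cone has rank two, with $\det(t,w)=t^2-\|w\|^2$ and $\langle s_i,z_i\rangle=2s_i^Tz_i$. Let $\mu$ be $\langle s,z\rangle$ divided by the total rank.

The Nesterov–Todd scaling [16] is a self-adjoint, block-diagonal cone automorphism $P$ with $Ps=P^{-1}z=v$. The search direction preserves the linear constraints and satisfies

$$d_s+d_z=\sigma\mu v^{-1}-v,\qquad d_s=P\Delta s,\quad d_z=P^{-1}\Delta z.$$

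A step of length $\tau$ gives $\mu^+=(1-\tau(1-\sigma))\mu$.

Fix $\beta\in(0,1)$ and $\bar\sigma<1$. A *long-step run* is any sequence of such steps, with $\sigma\in[0,\bar\sigma]$ and $\tau\in(0,1]$ chosen freely each time, such that at every iterate all eigenvalues of $v^2$ are at least $\beta\mu$. This is the usual wide neighborhood. With a fixed $\sigma\in(0,1)$ and maximal steps, the gap is halved in a number of iterations at most proportional to the total rank [21, 23, 24].

Write $\Gamma_i=\langle s_i,z_i\rangle$, and let $\|\cdot\|_{s_i}$ be the local norm of $-\log\det$.

**Lemma 5.1.** *Let a long-step run start at $\mu_0$ with $\Gamma_i\le R\mu_0$.*

*(a) On all segments of the run, $\Gamma_i\le\max\{R,4/\beta\}\,\mu_0$. If $\sigma\ge1/3$ at every step, then $\Gamma_i\le\max\{R,36/\beta\}\,\mu$ at every iterate.*

*(b) For $K>1$, the steps up to the first iterate with $\mu\le\mu_0/K$ satisfy*

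$$\sum\min\{1,\|\tau\Delta s_i\|_{s_i}\}^2\le C(\beta,\bar\sigma,R,K).$$

*Proof.* All quantities except $\mu$ refer to block $i$, whose rank is $r\le2$. Since $\operatorname{tr}v^{-2}\le2/(\beta\mu)$,

$$\Gamma_i^+=\langle v+\tau d_s,v+\tau d_z\rangle\le\Big\|\big(1-\tfrac\tau2\big)v+\tfrac\tau2\sigma\mu v^{-1}\Big\|^2\le\big(1-\tfrac34\tau\big)\Gamma_i+\frac{3\tau\mu}\beta.$$

The same inequality holds for shorter steps. The first claim in (a) follows by induction. The second follows in the same way, using $\mu^+\ge(1-\frac23\tau)\mu$.

For (b), put $\Psi=\log(\det s_i\det z_i)=\log\det v^2$. Self-concordance of $-\log\det$ gives [13]

$$\log\det(v+h)\le\log\det v+\langle v^{-1},h\rangle-\omega(\|h\|_v),$$

where $\omega(t)=t-\log(1+t)\ge\frac14\min\{1,t\}^2$. Apply this to $h=\tau d_s$ and $h=\tau d_z$, and add. Local norms and the product of the two determinants are invariant under the scaling, so

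$$\Psi^+\le\Psi+\frac{2\tau}\beta-\frac14\min\{1,\|\tau\Delta s_i\|_{s_i}\}^2.$$

Sum over all steps but the last. Their lengths add up to at most $\log K/(1-\bar\sigma)$. Initially $\Psi\le r\log(R\mu_0)$, and before the last step $\Psi\ge r\log(\beta\mu_0/K)$. The last step contributes at most $1$ to the sum in (b). $\square$

Thus, if a single cone has to cover a distance $V$ in these truncated local norms, the run needs $\Omega(V^2)$ steps.

### 5.2 The Euclidean location problem

We use Fermat's triangle with an angle of $120^\circ$:

$$B_1=\big(\tfrac12,\tfrac{\sqrt3}2\big),\quad B_2=\big(\tfrac12,-\tfrac{\sqrt3}2\big),\quad c_1=c_2=1,\qquad B_i=0,\quad c_i=\tfrac1{m-2}\quad(i\ge3).$$

The standard conic formulation minimizes $\sum_ic_it_i$, with $s_i=(t_i,x-B_i)$. The dual variables are $z_i=(c_i,-\pi_i)$ with $\sum_i\pi_i=0$. The dual objective is $-\sum_i\pi_i^TB_i$, and the duality gap is $m\mu$.

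**Theorem 5.2.** *Fix $\beta\in(0,1)$, $\bar\sigma<1$ and $R\ge2$. There are constants $K>1$ and $C$ such that the following holds for $m\ge C$. Let a long-step run on this instance start with gap at most $1/C$ and with $\Gamma_1,\Gamma_2\le R\mu$. The latter condition holds on the central path.*

*(a) The run needs at least $m/C$ steps to divide the gap by $K$.*

*(b) Suppose that $\sigma\ge1/3$ at every step, or that $\Gamma_1,\Gamma_2\le R\mu$ at every iterate, as in a two-sided neighborhood. Then dividing the gap by $1/\epsilon\ge K$ takes at least $m\log(1/\epsilon)/C$ steps.*

*Proof.* Put $\rho=\sqrt{m\mu}$. We first show that every iterate satisfies

$$\beta\rho/72\le\|x\|\le C\rho.\tag{12}$$

The function $\phi(x)=\|x-B_1\|+\|x-B_2\|$ is strongly convex near $0$, with $\phi(0)=2$ and $\nabla\phi(0)=(-1,0)$. Thus $g(x)=\phi(x)+\|x\|\ge2+\|x\|^2/C$ near $0$. By convexity, the optimal value is $2$ and the upper bound in (12) holds.

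The dual objective is at least $2-\rho^2$, so $\|\pi_i+B_i\|^2\le2\rho^2$ for $i=1,2$. Together with $\sum_i\pi_i=0$ and the bound on the gap, this gives

$$\sum_{i\ge3}(c_i-\|\pi_i\|)\le3\rho,\qquad\sum_{i\ge3}t_i\le(m-2)(\|x\|+\rho^2).$$

For $i\ge3$, the two eigenvalues of $v_i^2$ are at least $\beta\mu$ and have sum $\Gamma_i$. Hence

$$\beta\mu\,c_i(t_i-\|x\|)\le\tfrac12\beta\mu\,\Gamma_i\le\det s_i\det z_i\le4t_ic_i(t_i-\|x\|)(c_i-\|\pi_i\|).$$

It follows that $t_i(c_i-\|\pi_i\|)\ge\beta\mu/4$. The Cauchy–Schwarz inequality then gives $(m-2)\beta\mu/4\le3\rho(\|x\|+\rho^2)$. For small $\rho$ this proves (12).

For (a), choose $K$ so large that (12) forces $x$ to move by at least $\rho_0/C$, where $\rho_0=\sqrt{m\mu_0}$. By Lemma 5.1(a), the slacks $t_i-\|x-B_i\|$, $i=1,2$, are $O(\mu_0)$ on every segment of the run.

Consider a step that changes $x$ by $\eta$. At its midpoint, strong convexity of $\phi$ makes the sum of these two slacks at least $\|\eta\|^2/C$. Hence $\|\eta\|^2=O(\mu_0)$. If $\eta_i^\perp$ is the component of $\eta$ orthogonal to $x-B_i$, the Hessian of $-\log\det$ gives

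$$\|\tau\Delta s_i\|_{s_i}^2\ge\frac{2\|\eta_i^\perp\|^2}{\det s_i}\ge\frac{\|\eta_i^\perp\|^2}{C\mu_0}\qquad(i=1,2).$$

The vectors $x-B_1$ and $x-B_2$ form an angle close to $120^\circ$. Therefore

$$\sum_{i=1}^2\min\{1,\|\tau\Delta s_i\|_{s_i}\}^2\ge\frac{\|\eta\|^2}{C\mu_0}.$$

Lemma 5.1(b) now gives $\sum\|\eta\|^2\le C\mu_0$ over the steps considered. By the Cauchy–Schwarz inequality, their number is at least $\rho_0^2/(C\mu_0)=m/C$.

For (b), Lemma 5.1(a) or the hypothesis lets us apply (a) repeatedly, with a larger $R$ if necessary. The last step of each phase moves $x$ by only $O(\rho_0/\sqrt m)$. By (12), for large $m$ each phase therefore divides the gap by a bounded factor. At least $\log(1/\epsilon)/C$ phases are needed. $\square$

### 5.3 A polyhedral analogue

The curved constraint can be replaced by a short chain of linear ones. For integers $L\ge3$ and $M\ge2L$, put $\Omega_j=(L+1-j)2^{-j}$ and consider

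$$\begin{aligned}\min\ \ &Lx_0+\sum_{j=1}^L(\Omega_j-\Omega_{j+1})x_j\\ \text{s.t. }\ &s_j^\pm=x_j\mp x_{j-1}+2^{-j}\ge0,\quad j=1,\dots,L,\\&x_0\ge0,\quad\text{repeated }M\text{ times}.\end{aligned}\tag{13}$$

This program has $N=M+2L$ inequalities, and both it and its dual are strictly feasible.

**Theorem 5.3.** *Fix $\beta\in(0,1)$ and $\bar\sigma<1$. For every large $N$, there is a program (13) with $N$ inequalities and a point on its central path from which every long-step run needs at least $N/(C\log N)$ steps to divide the gap by $12$. The constant $C$ depends only on $\beta$ and $\bar\sigma$.*

*Proof.* Take the largest $L$ with $M=N-2L\ge48L4^L/\beta$, so that $4^L\ge N/(C\log N)$. Start on the central path at $\mu_0=3L/(2M)\le\beta4^{-L}/32$.

Let $Z_j=z_j^++z_j^-$ and $Z_{L+1}=0$. Let $Z_0$ be the sum of the $M$ multipliers of $x_0\ge0$. Dual feasibility gives

$$|Z_j-(\Omega_j-\Omega_{j+1})|\le Z_{j+1}\quad(1\le j\le L),\qquad|Z_0-L|\le Z_1.$$

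By downward induction,

$$2^{-j}=\Omega_j-2\Omega_{j+1}\le Z_j\le\Omega_j,\qquad L/2\le Z_0\le3L/2.$$

Initially $x_0Z_0=M\mu_0$, so $x_0\ge1$. Once $\mu\le\mu_0/12$, the bound $x_0Z_0\le N\mu\le2M\mu$ gives $x_0\le1/2$.

By Lemma 5.1(a), all complementarity products are at most $4\mu_0/\beta$ along the run. Hence

$$E_j:=x_j-|x_{j-1}|+2^{-j}=\min\{s_j^+,s_j^-\}\le2^{j+3}\mu_0/\beta.$$

With $a=2^{-L}$, this gives $\sum_jE_j\le a/2$. Define $\varphi_0(\xi)=\xi$ and $\varphi_j=|\varphi_{j-1}|-2^{-j}$. Then

$$|x_{L-1}-\varphi_{L-1}(x_0)|\le a/2.$$

On $[1/2,1]$, the function $\varphi_{L-1}$ passes between $2a$ and $-2a$ exactly $2^{L-3}$ times. Consider the slack

$$s:=s_L^+=E_L+|x_{L-1}|-x_{L-1}.$$

It is at most $a$ where $\varphi_{L-1}(x_0)=2a$, and at least $3a$ where $\varphi_{L-1}(x_0)=-2a$. So $s$ crosses the interval $[a,3a]$ at least $2^{L-3}$ times.

A step from $s$ to $s'$ covers a length at most $3a\min\{1,|s'-s|/s\}$ of this interval. Summing over the steps,

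$$\sum\min\{1,|s'-s|/s\}\ge\frac{2a\cdot2^{L-3}}{3a}=\frac{2^L}{12}.$$

By Lemma 5.1(b) and the Cauchy–Schwarz inequality, the run has at least $4^L/C$ steps. $\square$

For this method, the theorem raises the exponent $1/3$ of [22] to $1$, and matches the upper bound of [11, 24] up to a logarithm.

## 6 Concluding remarks

At high accuracy, the worst-case complexity of the long-step method of [7] is of order $mn\log(1/\epsilon)$. The lower bound needs only many constraints that are active with zero multiplier, together with a few curved constraints of small barrier weight. Our instances are degenerate or nearly so. There is thus no conflict with the good behavior on random data reported in [7].

The result supports the suggestion in [7] to eliminate the auxiliary variables by partial minimization. On the instances of Section 2.3, Newton's method for $\min_yf_\mu(x,y)$ stays on a line by symmetry. One exact line search then solves each centering problem, if the work of minimizing over $y$ is not counted. Whether this elimination improves the worst case over all instances remains open.

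Our lower bounds concern the two families of methods defined above. They do not cover higher-order corrections, primal-dual methods with pure centering steps, or the modified directions of [1, 17]. We also leave open whether the primal method needs a linear number of steps, for every descent step rule, on linear programs.
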